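# Cryptanalytic Extraction of Neural Networks from the Overflow Bit Alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang et al. (ePrint 2026/848) showed that silent modular wraparound in privacy-preserving machine learning (PPML) exposes a network's parameters through jumps in its output. The obvious repair is to check every pre-activation and abort on overflow. We ask what the repaired service leaks, and prove that the abort bit alone gives away the network.

- First, a client who never sees a prediction recovers every weight exactly, in polynomial time at any fixed depth. This holds for randomly initialized networks, including highly expansive ones, and for Gaussian perturbations of arbitrary well-scaled networks.
- Second, a three-point test certifies which wraparound points belong to the same neuron, and one linear system per layer gives all signs.
- Third, the dependence on depth is tight. For random networks with $n$ neurons and $r$ hidden layers, $n^{O(r^2)}$ queries suffice, and some architectures force every attack to make $n^{\Omega(r^2)}$ queries.

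The results are asymptotic, and we report no experiments.

**Keywords:** Model Extraction, Privacy-Preserving Machine Learning, Overflow Detection, Expansive Neural Network

## 1 Introduction

Carlini et al. [7] treated the recovery of a network's parameters as a problem in cryptanalysis. Later work made sign recovery efficient [5], reached deeper networks [17], and covered hard labels [6,13], smooth activations [1] and low precision [2]. These attacks contain heuristic steps and are validated by experiment. To our knowledge, polynomial-time query algorithms for ReLU networks with complete proofs stop at one hidden layer [8], or at two when the first is not expansive [11]. They read real-valued outputs.

Zhang et al. [20] found a further source of leakage in PPML. Secure inference runs in fixed-point arithmetic over a finite ring, where a large pre-activation wraps around and makes the output jump. They locate these *wraparound points* and extract the network from them.

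Their attack observes what happens after a wraparound. Suppose that the protocol instead detects every overflow and aborts. Suppose also that the prediction goes to another party, so that the client learns only whether the run completed. Is the model then safe? An attacker faces three challenges.

**Challenge 1: Neurons hide one another.** Along a ray from the origin, only the first neuron to overflow is visible. A deep neuron might never be first.

**Challenge 2: The bit does not name the neuron.** Zhang et al. match two wraparound points through the intersection of their visible subspaces. For deep LeakyReLU layers this fails at expansion factor 2, and they leave efficient multi-point matching open.

**Challenge 3: The bit is symmetric.** A range check treats $z$ and $-z$ alike, and there are no output gradients from which to read a sign.

### 1.1 Our Contributions

**Extraction from aborts.** We overcome all three challenges and prove an end-to-end guarantee (Theorem 1). It needs only logarithmically many bits per word. For random networks it covers all eight activations of [20].

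**Tight query complexity.** The exponent of our attack on random networks is quadratic in the depth. We prove that this is necessary (Theorem 7).

**Countermeasures.** Randomizing the abort threshold does not stop the attack (Theorem 8). A public bound on the input closes the channel.

**Table 1:** Comparison with earlier methods. The abort bit is not a function of the output, so the oracles are incomparable.

| Work | Oracle | Hidden layers | Expansion | Evidence |
|---|---|---|---|---|
| [5,7,17] | Raw outputs | Several | Limited | Experiments |
| [6,13] | Top-1 label | Several | Limited | Experiments |
| [11] | Raw outputs | 2 | $d_1\le d_0$ | Proof |
| [20] | Top-1 score, silent wraparound | Several | Below 2 for LeakyReLU | Experiments |
| **This work** | **Abort bit** | **Any fixed number** | $d_i\le d_{i-1}d_{i+1}$ | **Proof** |

**Remark.** Turning a validity check into a decryption oracle goes back to Bleichenbacher [4], and our bisection on the scale of the input resembles Manger's attack [18]. Second differences are the basic tool of [7]. Rounding weights to their grid to stop error propagation is used in [2], and solving linear equations for signs appears in [5,19]. Our contribution is to show that one bit shared by all layers exposes every neuron, and that this can be recognized from outside. Unlike the attacker of MUSE [16], ours follows the protocol.

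## 2 Preliminaries

### 2.1 Basic Definitions and Notations

A network has $r\ge1$ hidden layers, widths $d_0,\dots,d_{r+1}$, and $n=\sum_i d_i$ neurons. Inputs count as neurons of layer 0. We fix $r$ and let $n\to\infty$. Unmarked vector norms are Euclidean.

The ring is $\mathbb Z_M$ with $S$ fractional bits, so the representation bound is $T=M/2^{S+1}$. The matrices $W^{(i)}$ have entries in $2^{-S}\mathbb Z$. Neuron $u$ has row $W_u$ and an arbitrary bias with $|b_u|\le n$.

The activation $\sigma$ is Lipschitz and differs by a bounded function from
$$\rho(z)=\alpha z+\beta|z|,\qquad 0<\beta\le\alpha .$$
Put $\nu=\alpha^2+\beta^2$. ReLU, ELU, SELU, Softplus, Swish, GELU and Mish have $\alpha=\beta$. LeakyReLU has $\alpha>\beta$. We write $\tilde z_u(x)$ for the pre-activation of $u$ in real arithmetic, without wraparound.

**Definition 1.** *An abort oracle with tolerance $\eta\ge2^{-S}$ takes $x\in(-T,T)^{d_0}$. It returns 0 if $\max_u|\tilde z_u(x)|<T-\eta$, returns 1 if this maximum exceeds $T+\eta$, and may return either bit otherwise.*

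Consider a fixed-point evaluation that rounds the query, the products and the activations with error $O(2^{-S})$ and checks each pre-activation. Up to the first overflow, its accumulated error is at most $n^{r+2}2^{-S}$. It is therefore an abort oracle with this tolerance.

**Definition 2.** *The homogeneous network is given by $z^{(0)}=h^{(0)}=x$, $z^{(i)}=W^{(i)}h^{(i-1)}$ and $h^{(i)}=\rho(z^{(i)})$. Its peak is*
$$g(x)=\max_u|z_u(x)|,$$
*where $u$ ranges over all layers.*

**Definition 3.** *Let $W^{(i)}$ be the entrywise rounding of $\mu^{(i)}+s_i\Gamma^{(i)}$, where $\mu^{(i)}$ is fixed and unknown, and all entries of the $\Gamma^{(i)}$ are independent standard Gaussians.*

- *In the **random model** (He initialization), $\mu^{(i)}=0$, $s_i^2=1/(\nu d_{i-1})$, and $d_0,\dots,d_r\ge\ln^2n$.*
- *In the **perturbed model**, $\alpha=\beta$, and for a constant $\Lambda$ we have $\|\mu^{(i)}\|_{\rm op}\le\Lambda$, $1/\Lambda\le ns_i^2\le\Lambda$, and $d_0,\dots,d_r\ge n/\Lambda$. The resulting network is **balanced** if $|\mathbb E_xz_u(x)|\le\Lambda\sqrt{\ln n}$ for all $u$, where $x\sim\mathcal N(0,\nu I)$.*

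The perturbed model allows trained matrices $\mu^{(i)}$, with noise of any constant relative size. Balance excludes an outlier neuron that overflows first on almost every ray.

### 2.2 Adversarial Goals and Assumptions

- **Knowledge.** The attacker knows the architecture, $\sigma$, $S$, $T$ and, where relevant, $\Lambda$.
- **Access.** The attacker chooses inputs from the full domain, as in [20], and sees only the abort bit.
- **Widths.** We assume $d_i\le d_{i-1}d_{i+1}$ for $1\le i\le r$.

The goal is to recover the parameters up to the symmetries of the range check: a permutation of each non-input layer, and one sign per output neuron. Running time counts arithmetic operations, Gaussian samples and evaluations of $\sigma$.

### 2.3 Extraction Strategy

We first turn the abort bit into an oracle for $g$. Stage $i$ then finds sets on which a single neuron of layer $i$ attains the peak. Linear regression on such a set gives its row up to sign, together with equations for the signs of layer $i-1$.

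**Theorem 1.** *In either model there is a constant $E$ with the following property. Suppose that*
$$2^S\ge n^E\qquad\text{and}\qquad T\ge2^Sn^E\max(1,\eta).$$
*Given any abort oracle with tolerance $\eta$, Algorithm 1 uses at most $n^E\log T$ queries and operations. It recovers every weight exactly and every bias within $n^{r+1}\eta$, except as follows.*

1. *In the random model it fails with probability $o(1)$. Here $E\le Cr^2$, where $C$ depends only on $\alpha,\beta$.*
2. *In the perturbed model, the probability that the network is balanced and the algorithm fails is $o(1)$. Here $E$ depends on $r,\alpha,\Lambda$.*

Theorems 2–6 are the steps of the proof. They assume the hypotheses of Theorem 1, including balance in the perturbed model, and hold outside an event of probability $o(1)$. They use a small constant $\theta$ and an integer $K=n^A$ with $A\ge10r$, both fixed in Appendix A. We take $E=30A$. All proofs are in Appendix B.

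## 3 Wraparound Points Search

At scale $T$, the biases and the difference $\sigma-\rho$ are negligible. The first wraparound point on the ray through $x$ therefore lies near $(T/g(x))x$.

To find it, bisect $t\in[0,T/\|x\|_\infty]$ with queries $tx$, assigning the answers 0 and 1 to the two endpoints. Stop at values $t_-<t_+$ with answers 0 and 1 and $t_+-t_-\le2^{-S}/K$. Put $\hat g(x)=T/t_-$.

**Theorem 2.** *If $1/n\le\|x\|_\infty\le n$, the search takes $O(\log T)$ queries and $|\hat g(x)-g(x)|\le\varepsilon:=2^{-S}K^{-27}$.*

The directions $x$ come from small connected sets.

**Definition 4.** *Draw independent $x_a,y_{a,k}\sim\mathcal N(0,\nu I)$ for $1\le a,k\le K$. Star $a$ has center $x_a$ and tips $x_a+\theta y_{a,k}$. It is the union of the segments from the center to the tips and the $d_0$ segments from the center to $x_a+e_l$, where the $e_l$ are the coordinate vectors. These segments are its spokes.*

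**Definition 5.** *A star exposes $u$ if $|z_u|\ge|z_w|+2$ throughout the star, for all $w\ne u$. It isolates a hidden neuron $v$ of layer $j$ if it contains a segment $[p,q]$ with $z_v(p)\le-K^{-5}$ and $z_v(q)\ge K^{-5}$, on which no other neuron of layers $1,\dots,j$ changes sign.*

Exposure needs a small star, so that the leading neuron stays the same. Isolation needs a large one, so that earlier neurons switch. Both can hold at once, which settles Challenge 1.

**Theorem 3.** *For every $i\ge1$ and every neuron $u$ of layer $i$, some star exposes $u$ and isolates all neurons of layers $1,\dots,i-1$.*

## 4 Signature and Norm Recovery

At stage $i$ we know the weights of layers $1,\dots,i-2$, and the rows of layer $i-1$ up to sign. We can thus compute the features
$$\Phi_1(x)=x,\qquad \Phi_i(x)=\big(|z^{(i-1)}(x)|,\ h^{(i-2)}(x)\big)\quad(i\ge2).$$
A neuron $u$ of layer $i\ge2$ is linear in these features:
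$$z_u=\beta W_u\,|z^{(i-1)}|+\alpha W_uW^{(i-1)}h^{(i-2)}.\tag{1}$$

### 4.1 Homology Verification

Following [20], wraparound points are *homologous* if they belong to the same neuron. Cut each spoke where a neuron of layer 1 changes sign. Cut the resulting segments where a neuron of layer 2 changes sign, and continue through layer $i-1$. A star has at most $2Kn^r$ resulting *pieces*, and $\Phi_i$ is affine on each. Their endpoints are the *vertices*.

On a piece $[p,q]$, write $\Delta F=F(p)-2F(\frac{p+q}2)+F(q)$. We apply two tests to each star.

- **(T1)** At every vertex and midpoint, $\hat g\ge1+|z_w|$ for all $w$ in layers $0,\dots,i-1$.
- **(T2)** On every piece, $|\Delta\hat g|\le K^{-10}$.

**Theorem 4.** *A star that exposes a neuron of layer $i$ passes both tests. Conversely, if a star passes both tests, there are a neuron $u$ of layer $i$ and a sign $\xi$ such that $g=\xi z_u$ at all its vertices.*

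The tests reject both mixtures of neurons and deeper neurons. They involve no Jacobian rank, so expansion does not affect them. This settles Challenge 2.

### 4.2 Multi-Point Recovery

A third test checks that the vertices determine the row.

- **(T3)** The matrix $\Phi$ whose rows are the values of $\Phi_i$ at the vertices satisfies $\|\Phi c\|\ge K^{-12}\|c\|$ for all $c$.

**Theorem 5.** *A star that isolates all neurons of layers $1,\dots,i-1$ passes (T3). On a star that passes all three tests, the least-squares fit of $\hat g$ to $\Phi_i$ at the vertices gives the coefficients of $\xi z_u$ with error at most $2^{-S}K^{-14}$.*

For $i\ge2$, we divide the first block of coefficients by $\beta$ and round to $2^{-S}\mathbb Z$. By (1) this gives $\xi W_u$ exactly, including its norm. For $i=1$ we round the coefficients themselves.

## 5 Sign and Bias Recovery

After stage $i\ge2$ we hold $\hat W^{(i)}=DW^{(i)}$ and $\hat W^{(i-1)}=D'W^{(i-1)}$, for unknown diagonal sign matrices $D,D'$. The second blocks in (1), divided by $\alpha$, estimate
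$$DW^{(i)}W^{(i-1)}=\hat W^{(i)}D'\hat W^{(i-1)}.\tag{2}$$
These are $d_id_{i-2}$ linear equations in the $d_{i-1}$ diagonal entries of $D'$. The unknown $D$ does not appear on the right, so Challenge 3 costs no queries.

Biases are recovered last, layer by layer. For a neuron $u$, take a center $x$ at which $|z_u|$ leads by at least 2. Choose $\hat b_u$ so that the recovered network, with activation $\sigma$, gives $u$ the pre-activation $T\operatorname{sgn}z_u(x)$ at $t_-x$.

**Theorem 6.** *Rounding the least-squares solution of (2) gives $D'$. Moreover, $|\hat b_u-b_u|\le n^{r+1}\eta$, where an output bias carries the sign of its recovered row.*

**Algorithm 1** Extraction from the Abort Bit

1. Draw the $K$ stars.
2. For $i=1,\dots,r+1$:
   - Cut every star into pieces and measure $\hat g$ at all vertices and midpoints.
   - Recover a row from each star that passes (T1)–(T3).
   - Keep one fit for each distinct row up to sign.
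   - If $i\ge2$, solve (2) and correct the signs of layer $i-1$.
3. Recover the biases.

## 6 Query Complexity and Countermeasures

Ito et al. [14] showed that rarely switching neurons make hard-label search expensive in deep networks. For the abort oracle we can determine the cost of depth against all attacks.

After $r$ random layers, the representations of any two inputs meet at an angle $O(1/r)$. To overflow first, a typical deep neuron must gain $\Omega(\sqrt{\ln n})$ from a fluctuation of size $O(1/r)$. This has probability $n^{-\Omega(r^2)}$, and until it happens the oracle says nothing about the neuron.

**Theorem 7.** *There is $c>0$, depending only on $\alpha,\beta$, such that the following holds for every fixed $r\ge2$. Take the random model with $d_0=\lceil\sqrt d\rceil$, $d_1=\dots=d_r=d$, $d_{r+1}=1$, $\sigma=\rho$, zero biases and $2^S\ge n^3$. Let the oracle return 1 exactly when $g(x)\ge T$. Any algorithm that makes at most $n^{cr^2}$ queries recovers the last hidden layer with probability $o(1)$, whatever its running time.*

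A defender might try to blur the boundary that the attack measures.

**Theorem 8.** *Suppose that each query is checked, with tolerance at most 1, against a fresh secret threshold uniform in $[T/2,T]$. If $2^S\ge n^E$ and $T\ge4\cdot2^Sn^E$, the weights can still be recovered as in Theorem 1, with $4^Sn^{O(E)}\log^2T$ queries. This is polynomial when $S=O(\log n)$.*

**Remark.** A check on the input does close the channel. By (4) below, no overflow occurs when $\|x\|_\infty\le T/(2n^{r+2})$. If the protocol rejects exactly the inputs that violate this public bound, the abort bit is independent of the model. Attacks on the prediction itself remain possible.

## 7 Conclusion and Remarks

Detecting wraparound does not remove the attack surface found in [20]. For the networks studied here, the detector alone reveals every layer in polynomial time.

Our constants are large, and the theorems say nothing about a particular 64-bit deployment. They also exclude bounded activations and unbalanced networks. It remains open whether steering the stars through the known layers makes the attack practical on trained models.

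## A Analysis of the Stars

We use three standard facts [15]. Let $X,Y$ be independent standard Gaussian vectors and let $F$ be $L$-Lipschitz.

- **(F1) Concentration.** $\Pr[F(X)-\mathbb EF(X)\ge t]\le e^{-t^2/2L^2}$.
- **(F2) Sudakov.** If $v_1,\dots,v_m$ have pairwise distances at least $\delta$, then $\mathbb E\max_k\langle X,v_k\rangle\ge c_*\delta\sqrt{\ln m}$, for an absolute $c_*\in(0,1]$. If their norms are at most $L$, then by (F1) the maximum is at least $c_*\delta\sqrt{\ln m}-4L\sqrt{\ln n}$, except with probability $n^{-8}$.
- **(F3) Maurey–Pisier.** $\Pr[|F(X\cos\omega+Y\sin\omega)-F(X)|\ge t]\le2e^{-t^2/2L^2\omega^2}$. This follows by integrating along the arc, where position and velocity are independent Gaussians, and applying Jensen's inequality to the moment generating function.

For $u$ in layer $i\ge1$, let $\mu_u$ and $\gamma_u$ be its rows in $\mu^{(i)}$ and $\Gamma^{(i)}$. Put $\varphi_i=s_ih^{(i-1)}$ and $m_u=\mu_uh^{(i-1)}$. For inputs put $m_u=0$. Since $s_i=\Omega(n^{-1/2})$, every vector $e$ satisfies
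$$|W_ue-\mu_ue-s_i\gamma_ue|\le O(n2^{-S})\,s_i\|e\|.\tag{3}$$
In particular, $z_u=m_u+\langle\gamma_u,\varphi_i\rangle+o(1)$ wherever $\varphi_i$ is bounded.

If all weights are bounded by a constant, induction on the layers gives, for large $n$,
$$z_u\text{ and }\tilde z_u\text{ are }n^{r+2}\text{-Lipschitz in }\|\cdot\|_\infty,\qquad|\tilde z_u-z_u|\le n^{r+2}.\tag{4}$$

**Lemma 1.** *If $u$ is in layer $j\ge1$ and the pair $(e,y)$ is independent of $\gamma_u$, then*
$$\Pr\big[\,|W_ue+y|<K^{-4}s_j\|e\|\,\big]\le2K^{-4}.$$

*Proof.* Condition on $(e,y)$ with $e\ne0$. By (3), the event confines a standard Gaussian to an interval of length $4K^{-4}$. □

**Lemma 2.** *There are constants $C_0\ge\max(1,\sqrt\nu)$ and $0<\delta\le1/r$, and for each $0<\theta\le1/r$ a constant $0<\delta'\le\delta$, with the following property. For any fixed $A\ge10r$, the statements below hold for all layers and stars, outside an event of probability $o(1)$. In the perturbed model we assume balance.*

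- ***(G0)*** *All weights are at most $C_0$ in absolute value, and $\|x\|_\infty\le n$ on the stars. In the perturbed model, replacing $h_u$ by 0 changes each later pre-activation by at most $C_0|z_u|$.*
- ***(G1)*** *$1/C_0\le\|\varphi_i(x_a)\|\le C_0$, and $\|\varphi_i(x)-\varphi_i(x_a)\|\le C_0\theta$ on star $a$.*
- ***(G2)*** *Under $\varphi_i$, the centers are $\delta$-separated and the tips of each star are $\delta'$-separated.*
- ***(G3)*** *$|z_u(x)-z_u(x_a)|\le C_0\theta\sqrt{\ln K}$ on star $a$, for all $u$.*
- ***(G4)*** *For each star, each hidden layer has a neuron with strictly opposite signs at the first two tips.*
- ***(G5)*** *For each $u$, we have $|m_u|\le C_0\sqrt{\ln n}$ at all but an $n^{-5}$ fraction of the centers and all but an $n^{-5}$ fraction of the $K^2$ tips.*

*In the random model, $C_0$ depends only on $\alpha,\beta$, and we may take $\delta=1/(3r)$ and $\delta'=\theta/3$.*

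*Proof.* The first sentence of (G0) follows from Gaussian tails. Place $K+1$ equally spaced points on each spoke, at most $3K^3$ points in all. By (4), it suffices to prove (G1) and (G3) on this mesh.

*Random model.* Given the earlier layers, $\langle\varphi_{i+1}(x),\varphi_{i+1}(x')\rangle$ is, up to $o(1)$, an average of $d_i$ independent subexponential variables. By Bernstein's inequality, a deviation $\tau\le1$ has probability at most $2e^{-\Omega(d_i\tau^2)}$. For $\tau=(\ln n)^{-1/4}$ this is smaller than any inverse polynomial. The same holds for the inner products of $\varphi_1$. So, as in [10], all inner products on the mesh follow their expected recursion up to $o(1)$.

This recursion is continuous and positively homogeneous in each vector. By [9], it sends unit vectors at angle $\omega$ to unit vectors with inner product
$$\cos\omega+\frac{2\beta^2}{\pi\nu}\int_0^\omega t\sin t\,dt .$$
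It therefore preserves norms and does not increase distances, which proves (G1).

If the two unit vectors have distance $\ell>0$, their next distance $\ell'$ satisfies $\ell'^2=\ell^2(1-2\beta^2\bar t/\pi\nu)$. Here $\bar t$ is the mean of $t\in[0,\omega]$ under the weight $\sin t$. We have $\omega/2\le\bar t\le\min(\omega,\pi/2)$, $\ell\le\omega\le\pi\ell/2$ and $\beta^2/\nu\le1/2$. Hence
$$\frac1{1+\ell}\le\max\Big(1-\frac\ell2,\frac12\Big)\le\frac{\ell'^2}{\ell^2}\le1-\frac{\beta^2\ell}{\pi\nu}.$$
This gives an explicit form of the known polynomial decay of angles [12]:
$$\frac1\ell+\frac{\beta^2}{2\pi\nu}\le\frac1{\ell'}\le\frac1\ell+1.\tag{5}$$

Centers start at distance $\sqrt2$ and so stay $1/(2r)$ apart. Tips have a common norm at least 1 and start at normalized distance at least $\theta$, so they stay $\theta/2$ apart. This proves (G2).

Given the earlier layers, each neuron independently separates two given tips with probability at least $\theta/2\pi-o(1)$. As $d_i\ge\ln^2n$, (G4) follows.

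Each difference in (G3) is, up to $O(1)$, conditionally Gaussian with standard deviation $O(\theta)$. A union bound over at most $K^4$ pairs $(u,x)$ proves (G3). Statement (G5) is trivial.

*Perturbed model.* Here implied constants depend only on $r,\alpha,\Lambda$, unless stated otherwise. With probability $1-o(1)$ all $W^{(i)}$ have operator norm $O(1)$. Then the maps between layers, and all $z_u$ and $m_u$, are $O(1)$-Lipschitz in the Euclidean norm. This gives the rest of (G0) and the upper bounds in (G1).

Take two centers, or two tips of one star, $x$ and $x'$. Suppose that the Gram matrix of $\varphi_i(x),\varphi_i(x')$ has least eigenvalue at least a constant $\lambda>0$, where $i\le r$. The sum of $m_v(x)^2+m_v(x')^2$ over layer $i$ is $O(n)$, so half of its neurons have both means $O(1)$.

For each such neuron, the event $z_v(x)\ge1$, $z_v(x')<0$ has conditional probability bounded below in terms of $\lambda$. So does the event with $x,x'$ exchanged. By Chernoff's bound, each occurs for a constant fraction of the layer, except with exponentially small probability. Since $\rho$ vanishes on negative numbers, the next Gram matrix has least eigenvalue at least a constant $\lambda'(\lambda)>0$.

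The initial eigenvalue is $\Omega(1)$ for centers and $\Omega(\theta^2)$ for tips. Induction proves (G2), (G4) and the lower bound in (G1).

For (G3), the coordinate spokes contribute $O(1)$. On another spoke write $x_a+\tau y=Rx'$, where $x'=x_a\cos\omega+y\sin\omega$, $\omega=\arctan\tau\le\theta$ and $1\le R\le1+\theta$. By homogeneity, the difference to be bounded is
$$\big(z_u(x')-z_u(x_a)\big)+(R-1)z_u(x').$$
Both terms are $O(\theta\sqrt{\ln K})$ on the whole mesh, the first by (F3) and the second by (F1) and balance.

Finally, $\mathbb E_xm_u=\mathbb E_xz_u-\langle\gamma_u,\mathbb E_x\varphi_i\rangle+o(1)$. By balance and Gaussian tails, this is $O(\sqrt{\ln n})$ for all $u$. By (F1) and homogeneity, a given center or tip then violates the bound in (G5) with probability at most $n^{-7}$. Markov's inequality and a union bound over $u$ finish the proof. □

**Parameters.** We now fix
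$$\theta=\frac{c_*\beta\,\delta}{8\alpha C_0^2},\qquad A=10r+\Big\lceil\Big(\frac{40C_0^2}{c_*\delta'}\Big)^2\Big\rceil.\tag{6}$$
In the random model, $A=O(r^2)$. On every star, (G0), (G1) and (4) give
$$\frac1{2C_0}\le\|\varphi_i\|\le2C_0,\qquad\frac1n\le\|x\|_\infty\le n,\qquad g\le K/n.$$

For layer $i$, statements (G1), (G2) and (G5) depend only on the stars and the earlier layers. We may therefore assume them when estimating probabilities over $\Gamma^{(i)}$. The other statements are used only in deterministic steps.

## B Proofs of Theorems

### Proof of Theorem 2

Put $H=\max(1,\eta)$. By Definition 1, homogeneity and (4),
$$t_-g(x)\le T+\eta+n^{r+2},\qquad t_+g(x)\ge T-\eta-n^{r+2}.$$
These bounds also hold at the initial endpoints, because $g(x)\ge\|x\|_\infty$. Since $g(x)\le K$, we get $|t_\pm g(x)-T|\le KH$. Therefore
$$|\hat g(x)-g(x)|\le\frac{KH\,g(x)}{T-KH}\le\frac{2K^2H}T\le\varepsilon.$$
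The number of steps is $O(\log(nTK2^S))=O(\log T)$. □

### Proof of Theorem 3

*Step 1: Most stars isolate every hidden neuron.* Fix $v$ in hidden layer $j$. By (G5), all but a $2n^{-5}$ fraction of the stars have at least $K/2$ tips with $|m_v|\le C_0\sqrt{\ln n}$. Fix such a star.

By (6), $c_*\delta'\sqrt{\ln(K/2)}\ge30C_0\sqrt{\ln n}$. Apply (F2) to these tips, with $L=2C_0$, for both $\gamma_v$ and $-\gamma_v$. Except with probability $2n^{-8}$, the function $z_v$ takes both signs on the star.

Cut the star at the sign changes of all other neurons of layers $1,\dots,j$. The resulting endpoints number at most $K^2$ and are independent of $\gamma_v$. By Lemma 1, $|z_v|\ge K^{-5}$ at all of them, except with probability $2K^{-2}$. The star is connected and $z_v$ is affine between adjacent endpoints. Hence two adjacent endpoints have opposite signs, and the star isolates $v$.

*Step 2: Most stars are typical.* Call star $a$ *typical* if it isolates every hidden neuron and, for all $w$,
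$$|m_w(x_a)|\le C_0\sqrt{\ln n},\qquad|z_w(x_a)|\le6C_0\sqrt{\ln n}.$$
Given the first bound, the second fails with probability at most $2n^{-8}$. Combine this with Step 1, (G5) and Markov's inequality. With probability $1-o(1)$, each neuron spoils only an $O(n^{-3})$ fraction of the stars. So at least $K/2$ stars are typical.

*Step 3: Some center has a very negative $z_u$.* Fix $u$ in layer $i$. Call star $a$ *good* if all of the following hold:

- It isolates all neurons of layers $1,\dots,i-1$, and $|m_u(x_a)|\le C_0\sqrt{\ln n}$.
- Every $w\ne u$ in layers $0,\dots,i$ has $|z_w(x_a)|\le12C_0^2\sqrt{\ln n}$.
- In the perturbed model, the same bound holds in all later layers when $h_u$ is replaced by 0.

Typical stars are good, by (G0). The set of good stars does not depend on $\gamma_u$. Condition on everything except $\gamma_u$ and apply (F2) to the good centers. If there are at least $K/2$ of them, then except with probability $n^{-8}$ one satisfies
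$$-z_u(x_a)\ge\tfrac34c_*\delta\sqrt{\ln K}-6C_0\sqrt{\ln n}>0.$$
Take the first such $a$.

*Step 4: This star exposes $u$.* We claim that later neurons also satisfy $|z_w(x_a)|\le12C_0^2\sqrt{\ln n}$. In the perturbed model $h_u(x_a)=0$, so this is part of goodness. In the random model, $a$ is determined by the stars and layers $1,\dots,i$. Each later neuron therefore violates the bound with probability at most $2n^{-8}$.

By (6), $2C_0\theta\le c_*\delta/4$ and $c_*\delta\sqrt{\ln K}\ge40C_0^2\sqrt{\ln n}$. So (G3) gives, throughout the star and for all $w\ne u$,
$$|z_u|-|z_w|\ge\tfrac12c_*\delta\sqrt{\ln K}-18C_0^2\sqrt{\ln n}\ge2.$$
A union bound over $u$ and $w$ completes the proof. □

### Proof of Theorem 4

On a star that exposes $u$ in layer $i$, the function $z_u$ has constant sign and is affine on each piece. Both tests then pass by Theorem 2.

For the converse, note that the pieces depend only on the stars and the layers before $i$. Below we invoke Lemma 1 for pairs $(e,y)$ specified by a piece, at most three neurons, and a bounded number of signs. Over all stages and stars there are $O(K^2n^{r+3})\le K^3$ such choices. We may thus assume that none of their exceptional events occurs.

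Let a star pass both tests. At each vertex and midpoint, fix a neuron and a sign that attain the peak. By (T1), these neurons lie in layers $\ge i$, and $g\ge1/2$ at these points. For a piece, let $p_1,p_2,p_3$ be its first endpoint, midpoint and last endpoint. Put $(c_1,c_2,c_3)=(1,-2,1)$ and write $g(p_k)=\xi_kz_{u_k}(p_k)$.

*Step 1: The three pairs $(u_k,\xi_k)$ agree.* Suppose not. Let $u$ be a deepest neuron among the $u_k$, in layer $j$, and let $I=\{k:u_k=u\}$. Then $\Delta g=W_ue+y$, where
$$e=\sum_{k\in I}c_k\xi_k\,h^{(j-1)}(p_k),\qquad y=\sum_{k\notin I}c_k\xi_k\,z_{u_k}(p_k).$$
For each fixed choice of neurons and signs, $(e,y)$ is independent of $\gamma_u$.

If the integer $\sum_{k\in I}c_k\xi_k$ is nonzero, (G1) and (6) give
$$s_j\|e\|\ge1/C_0-4C_0\theta\ge1/(2C_0).$$
If it is zero, then $I=\{1,3\}$ and $\xi_1=-\xi_3$, since the three pairs do not all agree. In that case $W_ue=g(p_1)+g(p_3)\ge1$, so $s_j\|e\|=\Omega(1/n)$ by (G0).

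In both cases Lemma 1 gives $|\Delta g|\ge K^{-5}$, contradicting (T2). Adjacent pieces share a vertex, so one pair $(u,\xi)$ serves all vertices and midpoints of the star.

*Step 2: The neuron $u$ lies in layer $i$.* Suppose that it lies in layer $j>i$. By (G4), there are a neuron $v$ of layer $j-1$ and a piece such that $z_v$ is negative at one endpoint and nonnegative at the other.

On this piece write $h_v(p_k)=a_kz_v(p_k)$, with $a_k\in\{\alpha-\beta,\alpha+\beta\}$ and $a_1\ne a_3$. Then
$$\Delta h_v=W_ve,\qquad e=\sum_kc_ka_k\,h^{(j-2)}(p_k),\qquad\sum_kc_ka_k=\pm2\beta.$$
By (G1) and (6), $s_{j-1}\|e\|\ge2\beta/C_0-8\alpha C_0\theta\ge\beta/C_0$. Since $j-1\ge i$, Lemma 1 applies to $v$ and gives $|\Delta h_v|\ge K^{-4}\beta/C_0$.

Hence $s_j\|\Delta h^{(j-1)}\|\ge K^{-5}$. Applying Lemma 1 to $u$ gives $|\Delta g|=|W_u\Delta h^{(j-1)}|\ge K^{-9}$. This again contradicts (T2). □

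### Proof of Theorem 5

Let $i\ge2$, and suppose that
$$F=\sum_vc_v|z_v|+\sum_wc'_wh_w$$
satisfies $|F|\le1$ at the vertices. Here $v$ runs over layer $i-1$ and $w$ over layer $i-2$. Since $F$ is affine on each piece, $|F|\le1$ on the star.

Take a segment $[p,q]$ that isolates $v$, and let $o=\lambda p+(1-\lambda)q$ be the zero of $z_v$. All other features are affine on this segment, so
$$2\ge|\lambda F(p)+(1-\lambda)F(q)-F(o)|=|c_v|\big(\lambda|z_v(p)|+(1-\lambda)|z_v(q)|\big).$$
Thus $|c_v|\le2K^5$. Since $|z_v|\le K/n$, we get $|\sum_wc'_wh_w|\le3K^6$ on the star.

If $i\ge3$, the same argument on a segment isolating $w$ gives $|c'_w|\le6K^{11}/\beta$. If $i=2$, the coordinate spokes give $|c'_w|\le6K^6$. For $i=1$, the coordinate spokes bound all coefficients by 2. In every case the coefficient vector has norm at most $K^{12}$, which proves (T3).

For the second claim, Theorems 2 and 4 show that the measurements differ from the values of $\xi z_u$ by a vector of norm at most $K\varepsilon$. By (T3), the coefficient error is at most $K^{13}\varepsilon=2^{-S}K^{-14}$. □

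### Proof of Theorem 6

*Signs.* Up to signs and permutations of its rows and columns, the matrix of system (2) has the vectorized matrices $P_vQ_v^\top$ as its columns. Here $P_v$ is column $v$ of $W^{(i)}$ and $Q_v^\top$ is row $v$ of $W^{(i-1)}$. We bound its least singular value by leave-one-out distances, as in [3], first for the unrounded weights.

Since $d_{i-1}\le d_id_{i-2}$, there is a matrix $U$ of Frobenius norm 1 that is orthogonal to all columns except possibly the $v$-th. Choose it as a function of those other columns, so that it is independent of $(P_v,Q_v)$. Its top singular value is at least $n^{-1/2}$.

The bound on the Gaussian density, used twice, shows that except with probability $2n^{-3}$,
$$\|UQ_v\|\ge s_{i-1}n^{-7/2},\qquad|P_v^\top UQ_v|\ge s_in^{-3}\|UQ_v\|.$$
By a union bound, every column is at distance $\Omega(n^{-15/2})$ from the span of the others. The least singular value is therefore $\Omega(n^{-8})$. Rounding changes it by $O(n^{3/2}2^{-S})$, so it remains at least $1/K$.

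By Theorem 5, the solution of (2) has error $O(\sqrt n\,K^{-13})<1/2$.

*Biases.* A suitable center $x$ exists by Theorem 3 and can be found from the recovered weights. The proof of Theorem 2 gives $t_+\ge T/(2K)$. So every $w\ne u$, including the inputs, satisfies
$$|\tilde z_w(t_+x)|\le t_+(g(x)-2)+n^{r+2}\le T+KH-T/K+n^{r+2}<T-\eta.$$
Hence $t_+x$ was an actual query, and its answer implies $|\tilde z_u(t_+x)|\ge T-\eta$.

Also $|\tilde z_u(t_-x)|\le T+\eta$, and by (4) the two values differ by at most $\eta$. Therefore $\tilde z_u(t_-x)$ is within $2\eta$ of $T\operatorname{sgn}z_u(x)$.

Let $B_i$ bound, over all inputs, the error of the recovered pre-activations in layer $i$. We have $B_0=0$. Both $B_i$ and the bias error in layer $i$ are at most $2\eta+O(n)B_{i-1}$. Every bias error is thus $O(n^r)\eta\le n^{r+1}\eta$. □

### Proof of Theorem 1

Induct on the stage $i$. By Theorems 3–5, every neuron of layer $i$ has a star that passes all three tests, and every passing star yields a true row up to sign. Distinct neurons have distinct rows up to sign, since each is exposed somewhere. Theorem 6 then fixes the signs of layer $i-1$, which is what the next stage needs. It also gives the biases.

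There are $O(K^3)$ measurements of $\hat g$, and all remaining computation takes $O(K^5)$ operations. So $E=30A$ suffices. In the random model, $E=O(r^2)$ by (6). □

### Proof of Theorem 7

By homogeneity, we may compare neurons on the sphere $\|x\|^2=\nu d_0$. Fix a point $x_*$ on it. Take an $n^{-r-4}$-net of the sphere, of size $e^{O(\sqrt d\ln d)}$.

At a net point, the probability that all $d$ Gaussians $\langle\gamma_w,\varphi_1(x)\rangle$ are at most $\frac12\sqrt{\ln d}$ in absolute value is at most $(1-d^{-1/4})^d\le e^{-d^{3/4}}$. Bernstein's inequality with deviation $d^{-1/8}$ also has failure probability $e^{-\Omega(d^{3/4})}$. Both bounds survive a union bound over the net.

Now use (3), (4) and the first inequality of (5). With probability $1-o(1)$, every $x$ on the sphere satisfies
$$\|z^{(1)}(x)\|_\infty\ge\tfrac12\sqrt{\ln d}-o(1),\qquad\|\varphi_i(x)\|=1+o(1),\qquad\|\varphi_i(x)-\varphi_i(x_*)\|\le C/r$$
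for $i\in\{r,r+1\}$, where $C=13\nu/\beta^2$.

Fix a neuron $u$ of layer $r$. Run the algorithm against a reduced oracle that does not check $u$ or the output neuron. Its queries and its result are then independent of both rows.

Let $v$ be either of these two neurons, in layer $i$. Condition on the layers before $i$ and on this run. With probability $1-o(1)$, we have $|\langle\gamma_v,\varphi_i(x_*)\rangle|\le\frac18\sqrt{\ln d}$. For each normalized nonzero query $x$,
$$\Pr\Big[|\langle\gamma_v,\varphi_i(x)-\varphi_i(x_*)\rangle|>\tfrac18\sqrt{\ln d}\Big]\le2d^{-r^2/(128C^2)}.$$

Take $c=1/(256C^2)$, and recall that $n=\Theta(d)$. With probability $1-o(1)$, every query has $|z_v|\le\frac14\sqrt{\ln d}+o(1)$ for both neurons, which is below the first-layer maximum. The true oracle then gives the same answers as the reduced one.

The sum of the entries of $W_u$ is unchanged by relabeling neurons. It takes any prescribed value with probability $O(d2^{-S})$. A list of $d$ rows that is independent of $\gamma_u$ therefore contains $W_u$, up to relabeling, with probability $O(d^22^{-S})=o(1)$. □

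### Proof of Theorem 8

Put $T'=3T/4$ and $\eta'=T'2^{-S}n^{-E}\ge3$. If $\max_u|\tilde z_u(x)|>T'+\eta'$, the service aborts whenever its threshold is below $T'+\eta'-1$. This event has probability at least $1/2+\eta'/T$. Symmetrically, if the maximum is below $T'-\eta'$, the threshold forces completion with at least that probability.

Repeat each query $O\big((T/\eta')^2\log(n^{E+1}\log T)\big)$ times and take the majority. By Hoeffding's inequality, with probability $1-o(1)$ this simulates an abort oracle with bound $T'$ and tolerance $\eta'$ for the whole attack. The proof of Theorem 1 uses the bound only through Definition 1, so it applies with $T'$ and $\eta'$. □
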